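# Tight Bounds for Online Multilabel Classification with Hamming-Ball Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online multilabel classification with $K$ labels, where a prediction counts as correct if at most $q$ of its bits are wrong. Raman, Subedi, and Tewari bounded the minimax regret of this problem from below by the 2-Set Littlestone dimension and from above by the Set Littlestone dimension, and asked for matching bounds. We show that the worst-case minimax regret over classes of 2-Set Littlestone dimension at most $d$ is
$$\Theta\Big(\min\big\{T,\ \sqrt{qdT}+qd\ln(K/q)\big\}\Big),$$
with universal constants, whenever $d$ and $K/q$ exceed a universal constant. Thus the number of labels enters only through a term that does not grow with $T$, while the tolerance $q$ multiplies the leading term. In the realizable setting, the worst-case mistake bound is $\Theta(qd\ln(K/q))$ for randomized learners and $2^{\Theta(q)}d\ln(K/q)$ for deterministic ones. Finally, we show that $2^{q+1}$ is exactly the tree width needed for a characterization that is free of $K$.

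## 1 Introduction

In online multilabel classification, a learner receives an instance $x_t$, predicts a string $\hat y_t\in\{0,1\}^K$, and then observes the true string $y_t$. Under the thresholded Hamming loss, it errs when the two strings differ in more than $q$ positions. The acceptable predictions form a Hamming ball, so this is a case of the set-valued feedback model of Raman et al. (2024).

For a class $\mathcal H$ and $K\ge 2q+1$, Raman et al. (2024, Appendix E.3) bound the minimax number of mistakes $\mathtt M$ and the minimax regret $\mathtt R$ by
$$\frac{\mathtt{SL}_2(\mathcal H)}2\le \mathtt M\le \mathtt{SL}(\mathcal H),\qquad \sqrt{\frac{\mathtt{SL}_2(\mathcal H)\,T}{8}}\le \mathtt R\le \mathtt{SL}(\mathcal H)+\sqrt{2\,\mathtt{SL}(\mathcal H)\,T\ln T}.\tag{1}$$
Here $\mathtt{SL}_p$ is defined by trees of width $p$, and $\mathtt{SL}$ by trees of unrestricted width. They leave open the problem of closing these gaps, with particular interest in bounds that do not depend on $K$.

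How far above the lower bounds in (1) can the truth lie? We make the following contributions.

1. We show that $\mathtt{SL}_p$ gives no $K$-free characterization for any $p<2^{q+1}$. The value $p=2^{q+1}$ is known to suffice.
2. For classes with $\mathtt{SL}_2\le d$, we show that the worst-case mistake bound is $\Theta(qd\ln(K/q))$ with randomization and $2^{\Theta(q)}d\ln(K/q)$ without it.
3. We construct classes with $\mathtt{SL}_2\le d$ and regret $\Omega(\sqrt{qdT})$ at all large horizons. So the lower bound in (1) can be loose by a factor $\sqrt q$ even as $T\to\infty$.
4. We prove that these examples are the worst possible: every class with $\mathtt{SL}_2\le d$ has regret $O(\sqrt{qdT}+qd\ln(K/q))$. For fixed $q$, the *lower* bound in (1) is therefore the correct asymptotic rate for every class, with constants independent of $K$.

In binary and multiclass classification, a mistake bound $M$ corresponds to regret $\Theta(\sqrt{MT})$. Here that rule would predict $\sqrt{qdT\ln(K/q)}$, which item 4 shows to be too large.

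Our lower bounds come from large sets of strings that no two disjoint balls can split. For item 3, we build such a set whose members are all exactly optimal against one feedback distribution. For item 4, we decompose an arbitrary distribution on the cube. One part is covered by a $K$-free number of balls that lower the dimension. In the other part, any two strings can be merged into one prediction that is correct almost whenever either of them is. The gain from merging cancels the variance term in the regret.

### 1.1 Related Works

Alon et al. (2024) proved that the Helly number of Hamming balls is $2^{q+1}$, as conjectured by Raman et al. (2024). This gives $\mathtt{SL}=\mathtt{SL}_{2^{q+1}}$, but does not relate either quantity to $\mathtt{SL}_2$. They also prove fractional Helly theorems for binary Hamming balls that require only pairwise intersections.

The case $q=0$ is multiclass classification. There, Hanneke et al. (2023) removed the dependence on the label space from the regret bound of Daniely et al. (2011). Ashkezari and Ben-David (2026) then obtained the optimal rate $\sqrt{dT}$, extending the binary result of Alon et al. (2021). We use the one-sided cover of Hanneke et al. We also use an idea of Ashkezari and Ben-David: in the dual game, the best-response reward turns a one-sided approximation into a two-sided one that can be chained.

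Pour et al. (2026) study online learning with multiple correct answers under a different benchmark, and Hanneke et al. (2026) study PAC learning with multiple correct answers. Our two-term rate resembles the multiclass PAC bound of Cohen et al. (2025), whose leading term is also governed by the weaker of two dimensions.

Several other tools are borrowed. Marking each hypothesis with its own tag adapts an example of Daniely et al. (2011), and our tags form a design in the sense of Nisan and Wigderson (1994). The realizable learner follows Auer and Long (1999). The function $f$ in Appendix C is modeled on the tight span (Isbell, 1964; Dress, 1984), and the peeling argument there on spread approximations (Kupavskii and Zakharov, 2024). Bounding regret by mutual information follows Russo and Van Roy (2016).

## 2 Preliminaries

### 2.1 Notation

Throughout, $q\ge1$, $K\ge 2q+1$, and $\mathcal Y=\{0,1\}^K$. We identify strings with subsets of $[K]$. We write $\|\cdot\|$ for the $\ell_1$ norm, which gives the Hamming distance on $\mathcal Y$. Let $B(y,r)=\{a\in\mathcal Y:\|a-y\|\le r\}$ and $B(y)=B(y,q)$. A *ball* has radius $q$ unless stated otherwise. Two balls are disjoint exactly when their centers are more than $2q$ apart, and $|B(y)|\le(eK/q)^q$.

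For $V\subseteq\mathcal Y^{\mathcal X}$ and $S\subseteq\mathcal Y$, let $V(x,S)=\{h\in V:h(x)\in S\}$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

### 2.2 Online Learning

A learner maps the past examples and $x_t$ to a distribution, from which $\hat y_t$ is drawn. The minimax regret for a nonempty class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is
$$\mathtt R(T,\mathcal H)=\inf_{\text{learner}}\ \sup_{(x_t,y_t)_{t\le T}}\Big(\sum_{t}\mathbb P[\hat y_t\notin B(y_t)]-\min_{h\in\mathcal H}\sum_t\mathbb 1\{h(x_t)\notin B(y_t)\}\Big).$$
A stream is *realizable* if the minimum is zero. Restricting the supremum to realizable streams defines $\mathtt M(T,\mathcal H)$. Thus $\mathtt M\le\mathtt R\le T$.

## 3 Combinatorial Dimensions

**Definition 1 ($p$-Set Littlestone dimension; Raman et al., 2024).** Consider a complete $p$-ary tree with instances on its internal nodes and balls on its edges, such that the $p$ balls leaving each node have no common point. The class $\mathcal H$ *shatters* the tree if every root-to-leaf path is a realizable stream. Then $\mathtt{SL}_p(\mathcal H)$ is the supremum of the depths of shattered trees, and $\mathtt{SL}_p(\emptyset)=-1$.

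We need two facts about the Set Littlestone dimension $\mathtt{SL}(\mathcal H)$. It is the optimal mistake bound of deterministic learners on realizable streams of arbitrary length (Raman et al., 2024). It also equals $\mathtt{SL}_{2^{q+1}}(\mathcal H)$, by the same paper and the following theorem of Alon et al. (2024): a family of balls has a common point whenever every subfamily of at most $2^{q+1}$ balls does.

Let $V$ be nonempty with $\mathtt{SL}_2(V)<\infty$. Joining two shattered trees under a new root shows that, for every $x$,
$$\{y:\mathtt{SL}_2(V(x,B(y)))=\mathtt{SL}_2(V)\}\ \text{ has diameter at most }2q.\tag{2}$$

**Lemma 1 (Separation).** *Let $r,r'\in\{0,\dots,q\}$, and let $c,c'\in\mathcal Y$ satisfy $\|c-c'\|>r+r'$. There are $z\in B(c,q-r)$ and $z'\in B(c',q-r')$ with $\|z-z'\|>2q$.*

*Proof.* We may assume $\|c-c'\|\le2q$. Since $K\ge2q+1$, we can choose $2q+1-\|c-c'\|\le(q-r)+(q-r')$ coordinates on which $c$ and $c'$ agree. Flip at most $q-r$ of them in $c$, and the remaining ones, at most $q-r'$, in $c'$. ∎

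The case $r=r'=0$ appears in Raman et al. (2024). Let $\mathrm{SOA}(V,x)$ be a string $a$ maximizing $\mathtt{SL}_2(V(x,\{a\}))$. Distinct strings lie in disjoint balls, so (2) gives
$$\mathtt{SL}_2(V(x,\{a\}))<\mathtt{SL}_2(V)\quad\text{for every }a\ne \mathrm{SOA}(V,x).\tag{3}$$

### 3.1 Inseparable Sets

**Definition 2 (Inseparable set).** A set $A\subseteq\mathcal Y$ is *$k$-inseparable* if any two balls that each contain more than $k$ points of $A$ intersect.

Given $A^1,\dots,A^r\subseteq\mathcal Y$, define a class $\mathcal H(A^1,\dots,A^r)$ as follows. An instance is a pair $(i,\pi)$, where $i\in[r]$ and $\pi$ is a permutation of $A^i$. A hypothesis is a tuple $(a^1,\dots,a^r)\in\prod_iA^i$, and it maps $(i,\pi)$ to $\pi(a^i)$.

**Lemma 2 (Inseparable Sets Have Small Dimension).** *If every $A^i$ is $k$-inseparable, then $\mathtt{SL}_2(\mathcal H(A^1,\dots,A^r))\le rk$.*

*Proof.* Walk down a shattered tree. The hypotheses consistent with the path always form a nonempty product $\prod_iV^i$. At a node $(i,\pi)$, the two edges restrict $V^i$ to disjoint nonempty subsets, one of which has size at most $k$. Following that edge lowers $\sum_i\min\{|V^i|,k+1\}$. This sum starts at most at $r(k+1)$ and never falls below $r$. ∎

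One source of inseparable sets is *tagging*. Split the coordinates into two blocks and consider points $(c,\tau)$. We call $c$ the *signal* and $\tau$ the *tag*.

**Lemma 3 (Tagging).** *Suppose a ball contains $(c_1,\tau_1),(c_2,\tau_2),(c_3,\tau_3)$, where the tags have size $q$ and pairwise intersections of size at most $\lambda$. Then its center is within distance $6\lambda$ of each $(c_i,0)$.*

*Proof.* Let the center be $(u,z)$. Containment means $\|u-c_i\|+|z|\le2|z\cap\tau_i|$. Sum over $i$ and use $\sum_i|z\cap\tau_i|\le|z|+3\lambda$ to get $\sum_i\|u-c_i\|+|z|\le6\lambda$. ∎

### 3.2 Relations Between the Dimensions

**Theorem 4 (Width $2^{q+1}$ Is Necessary).** *For all $q,j\ge1$ there are $K$ and a finite class $\mathcal H$ such that $\mathtt{SL}_p(\mathcal H)\le2$ for all $2\le p<2^{q+1}$, while $\mathtt{SL}(\mathcal H)\ge j$ and $\mathtt M(T,\mathcal H)\ge2^{-q-1}\min\{T,j\}$.*

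*Proof.* Let $A$ consist of $2^{(q+1)j}$ points with pairwise disjoint tags of size $q$, using each signal in $\{0,1\}^{q+1}$ equally often. Let $\mathcal H=\mathcal H(A)$. Call the balls $B((c,0))$ *central*. By Lemma 3, every other ball contains at most two points of $A$.

The ball $B((c,0))$ contains $(u,0)$ unless $u$ is the complement $\bar c$ of $c$, and it contains no point $(\bar c,z)$. So the central balls have no common point, but every proper subfamily has one.

If $p<2^{q+1}$, some edge at the root of a shattered tree is therefore not central. At most two hypotheses are consistent with that edge. Every later node has an edge that excludes any given hypothesis, so the depth is at most $2$.

For the lower bounds, index the hypotheses by $j$-tuples of signals. For each $l\in[j]$, some instance sends every hypothesis to a point whose signal is its $l$-th entry. On these $j$ instances, every sequence of central balls is realizable. An adversary can thus force $j$ mistakes from a deterministic learner. Uniformly random central balls make any learner err with probability at least $2^{-q-1}$ in each of these rounds. ∎

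## 4 Realizable Setting

By Theorem 4, any upper bound in terms of $\mathtt{SL}_2$ must involve $K$. The next theorem gives the exact dependence.

**Theorem 5 (Realizable Mistake Bounds).** *There are universal constants $C,\alpha>0$ such that the following hold for all integers $d\ge1$.*

*(i) Every class with $\mathtt{SL}_2(\mathcal H)\le d$ satisfies*
$$\mathtt M(T,\mathcal H)\lesssim qd\ln(K/q),\qquad \mathtt{SL}(\mathcal H)\lesssim2^qqd\ln(K/q).$$

*(ii) If $K\ge Cq$ and $d\ge C$, then some finite class with $\mathtt{SL}_2(\mathcal H)\le d$ satisfies, for all $T$,*
$$\mathtt M(T,\mathcal H)\gtrsim\min\{T,\ qd\ln(K/q)\},\qquad\mathtt{SL}(\mathcal H)\gtrsim2^{\alpha q}d\ln(K/q).$$

The proof is in Appendix B. For the class in (ii), both realizable bounds in (1) are loose. The lower bound misses a factor of order $q\ln(K/q)$, and the upper bound is too large by a factor exponential in $q$.

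The randomized lower bound uses four signals that we will need again. Let $m=\lfloor2q/3\rfloor+1\le q$. Obtain $c_1,\dots,c_4\in\{0,1\}^{3m}$ by repeating each of $000,011,101,110$ exactly $m$ times, and let $B_v=B((c_v,0))$. Then
$$\|c_v-c_{v'}\|=2m\ \text{ and }\ (\bar c_v,0)\in B_{v'}\ \text{ for }v\neq v',\qquad B_1\cap B_2\cap B_3\cap B_4=\emptyset.\tag{4}$$
The intersection is empty because the distances from any string to the four centers sum to at least $6m>4q$.

## 5 Agnostic Setting

Our main theorem determines the worst-case regret in $q$, $d$, $K$ and $T$ simultaneously.

**Theorem 6 (Agnostic Regret).** *There is a universal constant $C$ such that the following hold for all integers $d\ge1$.*

*(i) Every class with $\mathtt{SL}_2(\mathcal H)\le d$ satisfies*
$$\mathtt R(T,\mathcal H)\lesssim\sqrt{qdT}+qd\ln(K/q).$$

*(ii) If $K\ge Cq$ and $d\ge C$, then some finite class with $\mathtt{SL}_2(\mathcal H)\le d$ satisfies, for all $T$,*
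$$\mathtt R(T,\mathcal H)\gtrsim\min\big\{T,\ \sqrt{qdT}+qd\ln(K/q)\big\}.$$

We prove (i) in Appendix C and (ii) in Appendix D. Part (i) also yields a statement about each individual class.

**Corollary 7 (A $K$-free Rate for Every Class).** *If $1\le d=\mathtt{SL}_2(\mathcal H)<\infty$ and $T\ge qd\ln^2(eK/q)$, then*
$$\sqrt{dT}\lesssim\mathtt R(T,\mathcal H)\lesssim\sqrt{qdT}.$$

*Proof.* The upper bound is Theorem 6(i). Raman et al. (2024) prove $\mathtt R\ge\sqrt{dT/8}$ when $T$ is an odd multiple of $d$. Moreover, $\mathtt R$ is nondecreasing in $T$, since the adversary can append a round on which the best hypothesis is correct. ∎

Neither side can be improved in general. The class in Theorem 6(ii) attains the right side. The class of all maps from $d$ instances to $\{0^K,1^K\}$ attains the left side, by exponential weights.

One might hope to replace the additive term in Theorem 6(i) by $\mathtt{SL}(\mathcal H)$, removing $K$ entirely. The next example rules this out. It shows that at horizons of order $\ln K$, the *upper* bound in (1) can be tight up to its logarithmic factor even when $\mathtt{SL}_2\le2$.

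**Example 8.** Fix $q,D,\ell\ge1$. Let $T=D\ell$ and $\mathcal X=[D]\times[\ell]$. Consider all maps $g:\mathcal X\to[4]$ such that each row $g(i,\cdot)$ omits the value $1$ or omits the value $2$. Give these maps pairwise disjoint tags $\tau_g$ of size $q$, and set $h_g(x)=(c_{g(x)},\tau_g)$ with the signals from (4). By Lemma 3, any ball other than $B_1,\dots,B_4$ is consistent with at most two hypotheses. As in Theorem 4, this gives $\mathtt{SL}_2\le2$.

Next, $\mathtt{SL}\le D+2$. In each row, predict $(\bar c_1,0)$ until $B_1$ has appeared in that row, and $(\bar c_2,0)$ afterwards. This errs at most once per row as long as the feedback is among $B_1,\dots,B_4$. The first other ball costs at most one mistake and leaves at most two hypotheses, which cost at most one more.

Now present each instance once, with feedback uniform on $B_1,\dots,B_4$. Every learner has expected loss at least $T/4$. If $n_{iv}$ counts the occurrences of $B_v$ in row $i$, the best hypothesis loses $\sum_i\min\{n_{i1},n_{i2}\}$. By Lemma 11 in Appendix A,
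$$\mathtt R(T,\mathcal H)\ge\tfrac12\sum_i\mathbb E|n_{i1}-n_{i2}|\ge\sqrt{DT}/7.$$

**Remark.** Our upper bounds hold for all $K\ge2q+1$, but the matching examples need $K\ge Cq$ and $d\geq C$. We leave open the worst-case rate when $K$ is close to $2q$, and the base of the exponential in Theorem 5. The learner behind Theorem 6(i) comes from minimax duality, and we make no claim about its efficiency.

## A Standard Estimates

**Lemma 9 (Designs).** *If $n\ge1000\rho$, there are at least $(n/(1000\rho))^{\lfloor\rho/300\rfloor+1}$ subsets of $[n]$ of size $\rho$ whose pairwise intersections have size at most $\lfloor\rho/300\rfloor$.*

*Proof.* Let $t=\lfloor\rho/300\rfloor+1$. The fraction of $\rho$-sets sharing at least $t$ elements with a given one is at most $\binom\rho t(\rho/n)^t\le(300e\rho/n)^t$. Choose the sets greedily. ∎

**Lemma 10 (Random Codes).** *Fix an integer $L\ge1$. Let $\mu\in[0,1]^K$ have at most $Lm$ nonzero coordinates. Draw at most $e^{m/L}$ independent points from the product distribution with mean $\mu$. With probability at least $1-(2/e)^{Lm}$, for every $y\in\mathcal Y$ at most $L^2$ of the points $a$ satisfy $\|a-y\|<\|\mu-y\|-m$.*

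*Proof.* We have $\mathbb E\|a-y\|=\|\mu-y\|$. By Hoeffding's inequality, a given point deviates in this way with probability at most $e^{-2m/L}$. The deviation depends on at most $Lm$ coordinates of $y$. A union bound over these coordinates and over sets of $L^2$ points gives $2^{Lm}(e^{-m/L})^{L^2}$. ∎

**Lemma 11 (Random Walks).** *Let $S$ be a sum of $\ell\geq 1$ i.i.d. symmetric $\{-1,0,1\}$-valued variables of variance $v\ge1/2$. Then $\mathbb E|S|\ge\sqrt{\ell/10}$.*

*Proof.* We have $\mathbb ES^2=v\ell$ and $\mathbb ES^4\le v\ell+3v^2\ell^2\le5v^2\ell^2$. Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}$. ∎

## B Realizable Mistake Bounds

### B.1 Upper Bounds

*Proof of Theorem 5(i).* Let $b=|B(0)|$. Maintain a weighted list of nonempty subclasses, starting with $\mathcal H$ at weight $1$. In round $t$, each subclass $V$ proposes $\mathrm{SOA}(V,x_t)$, and the learner samples a proposal according to the weights. Every $V$ whose proposal misses $B(y_t)$ is then replaced by the nonempty classes $V(x_t,\{a\})$ with $a\in B(y_t)$. Each of these receives a $1/(2b)$ fraction of the weight of $V$.

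Let $\phi_t$ be the weighted fraction of wrong proposals, which is the probability of a mistake. The total weight is multiplied by at most $1-\phi_t/2$. On a realizable stream, some listed class contains the target hypothesis, and by (3) it results from at most $d$ replacements. So the total weight stays at least $(2b)^{-d}$, and
$$\sum_t\phi_t\le2d\ln(2b)\lesssim qd\ln(K/q).$$

For a deterministic learner, consider the balls that contain more than a $1-2^{-q-1}$ weighted fraction of the proposals. Any $2^{q+1}$ of them intersect, so all of them do. Predict a common point. A mistake then implies $\phi_t\ge2^{-q-1}$, which gives the bound on $\mathtt{SL}$. ∎

### B.2 Lower Bounds

*Proof of Theorem 5(ii).* We construct one inseparable set for each bound.

**Randomized learners.** Take the four signals of (4). Apply Lemma 9 with $\rho=q$ to the remaining $K-3m$ coordinates. For $K\ge Cq$, this gives $4^j$ tags with $j\gtrsim q\ln(K/q)$. Attach a quarter of the tags to each signal, and call the resulting set $A_{\rm rand}$.

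Let $\lambda=\lfloor q/300\rfloor$. By Lemma 3, two balls that each contain three points of $A_{\rm rand}$ have centers within $2m+12\lambda$ of each other. This is at most $2q$. Indeed, $\lambda=0$ for $q<300$, and $4q/3+2+q/25\le2q$ otherwise. So $A_{\rm rand}$ is $2$-inseparable.

Index $A_{\rm rand}$ by $[4]^j$. For each $l\in[j]$, some permutation sends the points with $l$-th digit $v$ to the points with signal $c_v$, which lie in $B_v$. A class built from $r$ copies of $A_{\rm rand}$ thus has $rj$ instances on which every sequence of balls from $B_1,\dots,B_4$ is realizable. By (4), uniformly random feedback gives
$$\mathtt M(T,\mathcal H)\ge\tfrac14\min\{T,rj\}.\tag{5}$$

**Deterministic learners.** Since $\mathtt{SL}\ge\mathtt M$, the bound (5) suffices for bounded $q$. So let $q$ be large. Put $\rho=\lceil0.4q\rceil$ and $n=\lfloor2^{\alpha q}\rfloor$ for a small constant $\alpha$.

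Draw $n$ uniform signals from $\{0,1\}^{q+1}$. Apply Hoeffding's inequality, and Lemma 10 with deviation $\lfloor q/20\rfloor$ and $L=21$. With positive probability, all pairwise distances are at most $0.51q$, and every string is within $\rho$ of at most $441$ signals. Fix such signals. For $K\ge Cq$, Lemma 9 supplies $\lceil K/q\rceil$ tags of size $\rho$ for each signal, all from one design. Call the resulting set $A_{\rm det}$.

Suppose $B((u,z))$ contains $50$ of its points. Then $|z|\le q+\rho$, and their tags satisfy $\sum|z\cap\tau|\le|z|+\binom{50}2\rho/300$. So one of the points $(c,\tau)$ has $|z\cap\tau|\le0.062q$. For this point,
$$\|(u,z)-(c,0)\|\le q-\rho+2|z\cap\tau|\le0.724q.$$
Two such centers are within $1.448q+0.51q<2q$. Hence $A_{\rm det}$ is $49$-inseparable.

Suppose $s\ge n$ points of a copy of $A_{\rm det}$ are still consistent. The adversary picks a permutation that sends at most $\lceil s/n\rceil\le2s/n$ of them to each signal. If the learner predicts $(u,z)$, the adversary reveals the center $(\bar u,0)$, which forces a mistake. This ball excludes $(c,\tau)$ only if $\|c-u\|\le\rho$. So at most an $882/n\le1/2$ fraction of the consistent points is removed, and the game lasts $\gtrsim n\ln(K/q)$ rounds per copy.

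Finally, build $\mathcal H$ from $r=\lfloor d/98\rfloor$ copies of each set, omitting $A_{\rm det}$ for bounded $q$. Lemma 2 gives $\mathtt{SL}_2(\mathcal H)\le d$. ∎

## C Agnostic Upper Bound

### C.1 Decomposing a Measure on the Cube

Let $W\subseteq\mathcal Y$ be a *maximal anticode*, that is, an inclusion-maximal set of diameter at most $2q$. Define
$$f(c)=\max_{y\in W}\|c-y\|-q,\qquad\mathcal N(c)=\{y:\|y-c\|\le q-f(c)\}.$$

**Lemma 12 (Covering and Merging).**

*(a) If $0\le r\le q$ and $r<f(c)$, then $B(c,r)\subseteq B(z)$ for some $z\notin W$.*

*(b) For all $c,c'$ there is a string $c\vee c'$ that lies in $B(y)$ for every $y\in\mathcal N(c)\cup\mathcal N(c')$.*

*Proof.* (a) Take $y\in W$ with $\|c-y\|>q+r$. Lemma 1 with radii $r$ and $q$ gives $z\in B(c,q-r)$ with $\|z-y\|>2q$. Hence $z\notin W$.

(b) First, $f\ge0$. Otherwise $W\subseteq B(c,q-1)$ for some $c$, and a point at distance $q+1$ from $c$ could be added to $W$.

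If $f(c)>q$, then $\mathcal N(c)$ is empty and $c'$ works. The case $f(c')>q$ is symmetric, so assume $f(c),f(c')\le q$. Every point of $\mathcal N(c)\cup\mathcal N(c')$ is within $2q$ of all of $W$, so it belongs to $W$ by maximality. Lemma 1 therefore forces $\|c-c'\|\le f(c)+f(c')$. Take $c\vee c'$ on a shortest path from $c$ to $c'$, within $f(c)$ of $c$ and within $f(c')$ of $c'$. ∎

The next lemma is the step that removes $K$.

**Lemma 13 (Decomposition).** *Let $w$ be a probability measure on $\mathcal Y$, and let $\varepsilon\in(0,1]$. There are a set $Z\subseteq\mathcal Y\setminus W$ with $|Z|\le(e/\varepsilon)^{13q}$ and a map $\kappa:\mathcal Y\to\mathcal Y$ such that, with $O=\bigcup_{z\in Z}B(z)$,*
$$w\big\{a\in B(y)\setminus O:\ y\notin\mathcal N(\kappa(a))\big\}\le2\varepsilon\qquad\text{for every }y\in\mathcal Y.$$

*Proof.* Call a set $P$ *covered* if $P\subseteq B(z)$ for some $z\notin W$. Call it *tame, with center $c$,* if $w(P\cap B(y))\le\varepsilon\, w(P)$ for all $y\notin\mathcal N(c)$. Put $n=2q+1$ and $\delta=e^{-4n}\varepsilon^{1+\log_2n}/(q+1)$.

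**Claim.** Every $P_0\subseteq B(y_0)$ has a covered or tame subset of mass at least $\delta\,w(P_0)$.

The lemma follows from the claim by peeling. While some ball contains more than $\varepsilon$ of the remaining mass, apply the claim to the remaining part of that ball and remove the subset it provides. The number of removed pieces is at most
$$1/(\varepsilon\delta)=(q+1)\,e^{8q+4}\,\varepsilon^{-2-\log_2(2q+1)}\le(e/\varepsilon)^{13q}.$$
Let $Z$ contain one covering center for each covered piece. Let $\kappa$ send each of the other pieces to its center, and define it arbitrarily elsewhere. For any $y$, the tame pieces contribute at most $\varepsilon$ in total to the mass in the statement, and so does the remainder.

**Proof of the claim.** If $y_0\notin W$, then $P_0$ is covered, so assume $y_0\in W$. A *state* is a tuple $(P,c,r,s)$ with $s\in W$ and $0\le r\le q$, such that every $a\in P$ differs from $c$ in exactly $r$ coordinates, and $s$ agrees with $c$ on those coordinates. Its *gap* is
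$$G=q+r+1-\|c-s\|.$$
Start with $c=s=y_0$, and let $P$ be the heaviest of the $q+1$ layers of $P_0$ at a fixed distance $r$ from $y_0$. The initial gap is at most $n$.

Suppose the current $P$ is neither covered nor tame. We find a state with at most half the gap. Lemma 12(a) gives $f(c)\le r$, and hence $G\ge1$. Choose a string $y$ and a set $P'\subseteq P$ as follows.

*Case I: $r+1-f(c)\le G/2$.* Take $y\in W$ with $\|c-y\|=q+f(c)$, and let $P'=P$.

*Case II: $r+1-f(c)>G/2$.* Since $P$ is not tame, we can take $y\notin\mathcal N(c)$ such that $P'=P\cap B(y)$ has mass greater than $\varepsilon\,w(P)$.

In both cases $\|c-y\|\le2q$. For $a\in P'$, let $U(a)$ be the set of coordinates where both $a$ and $y$ differ from $c$. In Case II we have $q\ge\|a-y\|=r+\|c-y\|-2|U(a)|$ and $\|c-y\|\ge q-f(c)+1$. So in that case
$$2|U(a)|\ge r+1-f(c)>G/2.\tag{6}$$

Group the points of $P'$ by $U(a)$, truncated to its first $G$ elements if it is larger. Let $P''$ be the heaviest group, with common value $U$. Let $c''$ be $c$ with the coordinates of $U$ flipped, and let $r''=r-|U|$.

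Then $(P'',c'',r'',s)$ is a state with gap $G-2|U|$. This gap is at most $G/2$ if $|U|=G$. If $|U|<G$, then $U=U(a)$ throughout $P''$. In Case II, the gap is then at most $G/2$ by (6). In Case I, we use instead the state $(P'',c'',r'',y)$, whose gap is $r+1-f(c)\le G/2$.

Thus step $i=0,1,\dots$ takes place only when $1\le G\le n/2^i$, so there are at most $1+\log_2n$ steps. The number of groups in step $i$ is at most $\sum_{j\le n/2^i}\binom nj\le(e2^i)^{n/2^i}$. The product of these bounds is at most $e^{(2+2\ln2)n}\le e^{4n}$. Each step loses at most one further factor $\varepsilon$, and the initial step loses at most a factor $q+1$. The final set therefore has mass at least $\delta\,w(P_0)$. ∎

### C.2 The Dual Game

Fix $\mathcal H$ with $\mathtt{SL}_2(\mathcal H)\le d$. We assume $T\ge4qd$, since otherwise $\mathtt R\le T\le2\sqrt{qdT}$.

We use minimax duality as in Abernethy et al. (2009). Define functions of the history by
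$$\Phi_T=\max_{h}\sum_t\mathbb 1\{h(x_t)\in B(y_t)\},\qquad\Phi_{t-1}=\sup_{x_t}\min_\mu\max_{y_t}\big[\Phi_t-\mu(B(y_t))\big].$$
Playing a minimizing distribution $\mu$ in each round guarantees regret at most $\Phi_0$. Since $\mathcal Y$ is finite, von Neumann's theorem lets the adversary choose a distribution for $y_t$ before $\mu$ is chosen.

In each round, take an instance within $1/T$ of the supremum and an optimal distribution. This defines a random sequence $y_{1:T}$, with $x_t$ a function of $y_{<t}$. Let $h^\star$ be a best hypothesis in hindsight, chosen as a function of $y_{1:T}$. Put $a_t=h^\star(x_t)$ and $g^\star_t=\mathbb 1\{a_t\in B(y_t)\}$. Then
$$\mathtt R(T,\mathcal H)\le1+\Delta,\qquad\Delta=\sum_t\mathbb Eg^\star_t-\beta,\qquad\beta=\sum_t\mathbb E\max_b\mathbb P[b\in B(y_t)\mid y_{<t}].$$
We may assume $\Delta\ge0$. Below, $H$ and $I$ denote entropy and mutual information in nats.

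**Ghost samples.** Let $y_t'$ have the law of $y_t$ given $y_{<t}$, and be conditionally independent of everything else given $y_{<t}$. For random strings $b=(b_t)$ that do not use the ghost samples, set
$$\theta(b)=\sum_t\big(\mathbb P[b_t\in B(y_t)]-\mathbb P[b_t\in B(y'_t)]\big).$$
The subtracted terms sum to at most $\beta$. The KL divergence of the law of $(y_{<t},b_t,y_t)$ from that of $(y_{<t},b_t,y_t')$ is $I(y_t;b_t\mid y_{<t})$. By Pinsker's inequality and Cauchy–Schwarz,
$$\sum_t\mathbb P[b_t\in B(y_t)]\le\beta+\theta(b),\qquad\theta(b)\le\Big(T\sum_tI(y_t;b_t\mid y_{<t})\Big)^{1/2}.\tag{7}$$

**A proxy for $h^\star$.** Start with $V=\mathcal H$, and let $\hat a_t=\mathrm{SOA}(V,x_t)$. Replace $V$ by $V(x_t,\{a_t\})$ whenever $g_t^\star=1$ and $\hat a_t\ne a_t$. By (3), there are at most $d$ such updates.

Let $\Theta$ record the update times and the offsets $a_t\oplus y_t\in B(0)$ at those times. Then $\hat a_t$ is a function of $(\Theta,y_{<t})$, and
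$$H(\Theta)\le\Lambda:=d\ln(eT/d)+qd\ln(eK/q).$$
Note that $d\le\Lambda\lesssim\sqrt{dT}+qd\ln(K/q)$. So it suffices to prove $\Delta\lesssim\sqrt{qdT}+\Lambda$.

### C.3 A Fixed-scale Predictor

Fix $\varepsilon\in[d/T,1]$. We build a predictor that receives a $K$-free amount of advice about $h^\star$.

Let $\omega_1,\dots,\omega_T$ be independent Bernoulli variables of mean $\sigma=d/(\varepsilon T)$, independent of $y_{1:T}$. The advice after round $t$ is a symbol $\zeta_t\in\mathcal Y\cup\{\bot\}$, and we write $F_t=(y_{<t},\omega_{<t},\zeta_{<t})$. Starting with $V_1=\mathcal H$, round $t$ proceeds as follows.

1. Extend the set in (2), for $V_t$ and $x_t$, to a maximal anticode $W_t$.
2. Let $w_t$ be the law of $\hat a_t$ given $F_t$. Apply Lemma 13 to $W_t$ and $w_t$, obtaining $Z_t,O_t,\kappa_t$ as functions of $F_t$.
3. Draw $a',a''$ independently from $w_t$ with fresh randomness. Predict $b_t=\kappa_t(a')\vee\kappa_t(a'')$.
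4. If $\omega_t=1$ and $a_t\in O_t$, let $\zeta_t$ be the first $z\in Z_t$ with $a_t\in B(z)$, and set $V_{t+1}=V_t(x_t,B(\zeta_t))$. Otherwise set $\zeta_t=\bot$ and $V_{t+1}=V_t$.

Let $J(\varepsilon)=14qd\ln(e/\varepsilon)$.

**Lemma 14 (Cost of Advice).** *We have*
$$\sum_t\mathbb P[a_t\in O_t]\le\varepsilon T,\qquad\sum_tI(y_t;b_t\mid y_{<t})\le J(\varepsilon).$$
*If $b'$ is built at scale $\varepsilon'$ with independent randomness, then $\sum_tI(y_t;b_t,b'_t\mid y_{<t})\le J(\varepsilon)+J(\varepsilon')$.*

*Proof.* The class $V_t$ always contains $h^\star$. Every $\zeta_t\ne\bot$ lies outside $W_t$, so it lowers $\mathtt{SL}_2(V_t)$. This happens at most $d$ times. Let $\alpha_t=\mathbb P[a_t\in O_t]$. Since $\omega_t$ is independent of $(F_t,a_t)$, we get $\sigma\sum_t\alpha_t\le d$, which is the first claim.

The binary entropy of $\alpha$ is at most $\alpha\ln(e/\alpha)$, which is concave and increasing on $[0,1]$. Hence
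$$\sum_tH(\zeta_t\mid F_t,\omega_t)\le\sigma\sum_t\Big(\alpha_t\ln\frac e{\alpha_t}+13q\,\alpha_t\ln\frac e\varepsilon\Big)\le J(\varepsilon).$$
The advice is a function of $(y_{1:T},\omega_{1:T})$, so the chain rule gives
$$H(y_{1:T})+\sum_tH(\omega_t)=H(y_{1:T},\omega_{1:T},\zeta_{1:T})\le\sum_t\big[H(y_t\mid F_t)+H(\omega_t)+H(\zeta_t\mid F_t,\omega_t)\big].$$
Rearranging yields $\sum_tI(y_t;F_t\mid y_{<t})\le J(\varepsilon)$. Since $b_t$ is a randomized function of $F_t$, data processing gives the second claim. For two scales, apply the same chain rule with both sequences of coins and advice. ∎

**Lemma 15 (Fixed-scale Guarantee).** *Let $g_t=\mathbb 1\{b_t\in B(y_t)\}$. Then*
$$\sum_t\mathbb E(g_t^\star-g_t)\le5\varepsilon T+3\Lambda,\qquad\sum_t\mathbb P[g_t\ne g_t^\star]\lesssim\varepsilon T+\Lambda+\sqrt{TJ(\varepsilon)}.$$

*Proof.* Define
$$X_t=\mathbb 1\{\hat a_t\in B(y_t)\setminus O_t\},\qquad p_t=w_t(B(y_t)\setminus O_t),\qquad\Gamma=\sum_t\mathbb E\,p_t(1-p_t).$$
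If $g_t^\star=1$ and $X_t=0$, then either the proxy is updated or $a_t\in O_t$. So
$$\sum_t\mathbb E\,g_t^\star(1-X_t)\le d+\varepsilon T.\tag{8}$$

By Lemma 13, a draw $a\sim w_t$ has $y_t\notin\mathcal N(\kappa_t(a))$ with probability at most $\min\{1,1-p_t+2\varepsilon\}$. By Lemma 12(b), the prediction fails only if this happens for both draws. Thus
$$\mathbb E[1-g_t\mid y_{1:T},\omega_{1:T}]\le(1-p_t)^2+4\varepsilon.\tag{9}$$

Next we compare $X_t$ with $p_t$. Let $I_t=I(\hat a_t;y_t\mid F_t)$. We have $I_t\le I(\Theta;y_t\mid F_t)\le H(\Theta\mid F_t)-H(\Theta\mid F_{t+1})$, so $\sum_tI_t\le\Lambda$. For any function $\varphi$ on $\mathcal Y$ determined by $(F_t,y_t)$, the Donsker–Varadhan inequality gives
$$\mathbb E\varphi(\hat a_t)\le I_t+\mathbb E\ln\textstyle\int e^{\varphi}\,dw_t.$$

Let $\chi$ be the indicator of $B(y_t)\setminus O_t$. First take $\varphi=(\chi-p_t)/2$ and use $e^u\le1+u+u^2$ for $|u|\le1$. Then take $\varphi=(1-p_t)\chi$ and use $e^u\le1+2u$ on $[0,1]$. Summing over $t$ gives
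$$\sum_t\mathbb E(X_t-p_t)\le2\Lambda+\frac\Gamma2,\qquad\sum_t\mathbb E\,X_t(1-p_t)\le\Lambda+2\Gamma.\tag{10}$$

Since $1-(1-p)^2=p+p(1-p)$, inequality (9) gives $\sum_t\mathbb Eg_t\ge\sum_t\mathbb Ep_t+\Gamma-4\varepsilon T$. Combining this with (8), (10) and $d\le\Lambda$, we obtain
$$\sum_t\mathbb E(g_t-g^\star_t)\ge\frac\Gamma2-3\Lambda-5\varepsilon T.\tag{11}$$
This proves the first claim.

For the second claim, (7), Lemma 14 and $\Delta\ge0$ show that the left side of (11) is at most $\sqrt{TJ(\varepsilon)}$. Hence $\Gamma\lesssim\varepsilon T+\Lambda+\sqrt{TJ(\varepsilon)}$. By (8), (9) and (10),
$$\sum_t\mathbb E\,g_t^\star(1-g_t)\le d+\varepsilon T+\sum_t\mathbb E\,X_t(1-g_t)\le2\Lambda+5\varepsilon T+2\Gamma.$$
The identity $\mathbb 1\{g_t\ne g^\star_t\}=2g_t^\star(1-g_t)+(g_t-g_t^\star)$ completes the proof. ∎

### C.4 Combining the Scales

*Proof of Theorem 6(i).* Put $n=qd$, and let $m\ge1$ be the least integer with $2^{-m}\le\sqrt{n/T}$. Then $2^{-m}\ge\frac12\sqrt{n/T}\ge d/T$. For $k=0,\dots,m$, build a predictor $b^k$ at scale $2^{-k}$, using independent randomness for each $k$.

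Let $J_k=J(2^{-k})$, so that $J_k\lesssim(k+1)n$. Let $D_k$ be the expected number of rounds in which exactly one of $b_t^k$ and $a_t$ lies in $B(y_t)$. Since $\sqrt{nT}\le2^{1-k}T$, Lemma 15 gives
$$D_k\lesssim(k+1)2^{-k}T+\Lambda.$$
By (7) and Lemmas 14 and 15,
$$\Delta\le\theta(b^m)+5\sqrt{nT}+3\Lambda,\qquad\theta(b^0)\lesssim\sqrt{nT}.$$

It remains to bound the increments of $\theta$. Fix $k\geq1$. Let $P_t$ be the law of $(y_{<t},b_t^k,b_t^{k-1},y_t)$, and let $Q_t$ be the same law with $y'_t$ in place of $y_t$. Put $\iota_t=\mathrm{KL}(P_t\|Q_t)$. Lemma 14 gives $\sum_t\iota_t\le J_k+J_{k-1}$.

Squared Hellinger distance is at most KL divergence, so every event $E$ satisfies $|\sqrt{P_t(E)}-\sqrt{Q_t(E)}|\le\sqrt{\iota_t}$. Hence
$$|P_t(E)-Q_t(E)|\le2\sqrt{P_t(E)\,\iota_t}+\iota_t.$$
Apply this to the event that the ball contains $b_t^k$ but not $b_t^{k-1}$, and to the reverse event. For each of them, $\sum_tP_t(E)\le D_k+D_{k-1}$. By Cauchy–Schwarz,
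$$\begin{aligned}\theta(b^k)-\theta(b^{k-1})&\le4\sqrt{(D_k+D_{k-1})(J_k+J_{k-1})}+2(J_k+J_{k-1})\\&\lesssim k2^{-k/2}\sqrt{nT}+\sqrt{kn\Lambda}+kn.\end{aligned}$$
Summing over $k\le m$ gives
$$\theta(b^m)\lesssim\sqrt{nT}+\sqrt{m^3n\Lambda}+m^2n\lesssim\sqrt{nT}+\Lambda+m^3n.$$
Finally, $m^3n\lesssim2^mn\le2\sqrt{nT}$. Thus $\Delta\lesssim\sqrt{qdT}+\Lambda$, as required. ∎

## D Agnostic Lower Bound

To force regret of order $\sqrt T$ at every horizon, we make the hypotheses exactly optimal against a feedback distribution. Any fixed advantage for the learner would eventually outweigh the random fluctuations. For a distribution $\nu$ on centers, write $\nu[b]=\mathbb P_{y\sim\nu}[b\in B(y)]$.

**Lemma 16 (An Inseparable Set of Optimal Predictions).** *There are universal constants $k,C$ with the following property. If $K\ge Cq$, there is a $k$-inseparable set $A$ of size $N=2^j$ with $j\gtrsim q$, a partition of $A$ into equal halves $A_0,A_1$, and distributions $\nu_0,\nu_1,\nu_2$ such that:*

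*(a) $B(y)\cap A=A_i$ almost surely under $\nu_i$, for $i=0,1$;*

*(b) $\nu_2[a]=1/N$ for every $a\in A$;*

*(c) $\nu_0[b]+\nu_1[b]+\nu_2[b]\le1+1/N$ for every $b\in\mathcal Y$.*

*Proof.* For bounded $q$, take $A_0=\{0^K\}$ and $A_1=\{1^K\}$. Let $\nu_0,\nu_1$ be the corresponding point masses, and let $\nu_2$ be their average.

Now let $q$ be large and $m=\lfloor q/100\rfloor$, so that $100m\le q\le100.1m$. Reserve three blocks of $74m$, $152m$ and $10^4m$ coordinates. Define vectors that are constant on these blocks and zero elsewhere:
$$\mu_0=(0,\,0,\,0.0099),\qquad\mu_1=(1,\,\tfrac14,\,0.0004),\qquad\mu_*=(1,\,\tfrac34,\,0).$$

Let $j=\lfloor\alpha q\rfloor$ for a small constant $\alpha$. For $i=0,1$, draw the $N/2$ points of $A_i$ independently from the product distribution with mean $\mu_i$. The expectation of $\|a\|$ on $A_0$ is $99m$. The expectation of $\|a-\mu_*\|$ on $A_1$ is $\frac58\cdot152m+4m=99m$. Every pairwise distance has expectation at least $57m$. By Hoeffding's inequality and Lemma 10 with $L=10226$, we can fix a draw such that:

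- for every $y$, all but $L^2$ points $a\in A_i$ satisfy $\|a-y\|\ge\|\mu_i-y\|-m$;
- $\|a\|\le q$ on $A_0$, and $\|a-\mu_*\|\le q-m/2$ on $A_1$;
- any two of the $N$ points are at distance at least $m$.

**Inseparability.** Suppose $B(y)$ contains more than $k=2L^2$ points of $A$. Then $\|\mu_i-y\|\le q+m\le102m$ for some $i$. We use the identity $\|\mu-y\|=\|\mu\|+\sum_{l\in y}(1-2\mu(l))$.

If $i=0$, then $\|\mu_0-y\|\ge99m+0.98\|y\|$, so $\|y\|\le4m$.

If $i=1$, then $\|\mu_1-y\|\ge116m-\frac32\cdot74m+\frac12\|y\|$, so $\|y\|\le194m$. Moreover, with $\bar\mu=(1,\frac14,0)$ we have $\|\mu_1-y\|\ge4m+0.999\|\bar\mu-y\|$, so $\|\bar\mu-y\|\le99m$.

In every combination of cases, two such centers are within $198m\le2q$ of each other. So $A$ is $k$-inseparable.

**The distributions $\nu_0$ and $\nu_1$.** Every $b\in B(0)$ satisfies
$$\|b-\mu_*\|\ge188m-\tfrac12\cdot74m-\tfrac12q\ge q+m/2.$$
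In particular, $B(0)\cap A=A_0$. Let $\nu_0$ be the point mass at $0$.

Draw $y$ from the product distribution with mean $\mu_*$, and put $\eta=e^{-m/304}$. Only $152m$ coordinates of $y$ are random. By Hoeffding's inequality, $B(y)$ contains a given $b\in B(0)$ with probability at most $\eta$. It misses a given $a\in A_1$ with probability at most $\eta$.

Take $\alpha$ small enough that $N\eta\le1/6$. Let $\nu_1$ be the law of $y$ conditioned on $B(y)\cap A=A_1$, an event of probability at least $1/2$. Then (a) holds, and $\nu_1[b]\le2\eta$ for $b\in B(0)$. Hence
$$\nu_0[b]+\nu_1[b]\le1+\frac1{3N}\ \text{ for all }b,\qquad\nu_0[a]+\nu_1[a]=1\ \text{ for }a\in A.\tag{12}$$

**The distribution $\nu_2$.** This distribution cancels the small advantage that (12) allows to strings outside $A$. For small $\alpha$, Lemma 9 gives each $a\in A$ a set $\tau_a\subseteq[3000q]$ of size $q$, with pairwise intersections at most $q/300$. Reserve three further blocks of $3000q$ coordinates. For $l\in[3]$, let $y_{a,l}$ be $a$ with $\tau_a$ switched on in the $l$-th new block. Let $\nu_2$ be uniform on these $3N$ centers.

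For $a\ne a'$, we have $\|y_{a,l}-y_{a',l'}\|\ge m+2q-2q/300>2q$. So a string $b$ lies in balls belonging to at most one $a$. It lies in $B(y_{a,l})$ exactly when at least half of the coordinates where it differs from $a$ belong to the $l$-th copy of $\tau_a$. The three copies are disjoint, so this holds for all three $l$ exactly when $b=a$.

Thus $\nu_2[a]=1/N$ on $A$, and $\nu_2[b]\le2/(3N)$ elsewhere. Together with (12), this proves (b) and (c). ∎

*Proof of Theorem 6(ii).* Let $r=\lfloor d/(2k)\rfloor$. Build $\mathcal H$ from $r$ copies of the set $A$ of Lemma 16 and $r$ copies of $A_{\rm rand}$. Lemma 2 gives $\mathtt{SL}_2(\mathcal H)\le d$, and (5) gives $\mathtt R\gtrsim\min\{T,qd\ln(K/q)\}$. It remains to show that $\mathtt R\gtrsim\min\{T,\sqrt{qdT}\}$.

Index $A$ by $\{0,1\}^j$. For $l\in[j]$, let $\pi_l$ be a permutation that sends the points whose $l$-th bit is $v$ onto $A_v$. The adversary cycles through the $n=rj\gtrsim qd$ instances $(i,\pi_l)$. In each round, it independently draws $s_t$ uniformly from $\{0,1,2\}$ and then draws $y_t\sim\nu_{s_t}$. By (c), every learner is correct on at most $T(1+1/N)/3$ rounds in expectation.

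For each of these instances $x=(i,\pi_l)$, let $n_v(x)$ count its rounds with $s_t=v$. Choose a hypothesis whose $i$-th entry has as its $l$-th bit a value $v\in\{0,1\}$ maximizing $n_v(x)$. This choice depends only on $s_{1:T}$. By (a) and (b), the expected number of rounds on which it is correct is
$$\frac T{3N}+\sum_x\mathbb E\max\{n_0(x),n_1(x)\}=\frac T3\Big(1+\frac1N\Big)+\frac12\sum_x\mathbb E|n_0(x)-n_1(x)|.$$
Each of $\min\{T,n\}$ instances appears at least $\max\{1,\lfloor T/n\rfloor\}$ times. Lemma 11 now gives $\mathtt R(T,\mathcal H)\ge\frac19\min\{T,\sqrt{nT}\}$, which completes the proof. ∎
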